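# Exponentially Late Super-Linear Convergence of Dual Augmented Lagrangian Algorithm for Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the Dual Augmented Lagrangian (DAL) algorithm can run before its super-linear convergence takes effect. For the group lasso, the growth condition behind this convergence always holds. We show that its constant can be doubly exponentially small, even for data consisting of small integers. With $k$ active groups of size at most $d$ and the usual doubling of the proximity parameter, DAL can need on the order of $(2d-1)^{k-1}$ iterations to halve its distance to the minimizer. This holds for every inner solver that meets the stopping criterion. Conversely, $(2d)^k$ iterations, times a polynomial factor, always suffice. For groups of size two we close the gap: the worst case is $4^k$ up to polynomial factors. A further example shows that an exponential delay survives noise in the response and also occurs for the logistic loss.

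**Running title:** Dual Augmented Lagrangian Converges Late

**Keywords:** Dual Augmented Lagrangian, Group Lasso, Lower Bounds, Quadratic Growth, Error Bounds

## 1 Introduction

The group lasso (Yuan and Lin, 2006) is used when the variables of a model come in blocks, and the aim is often to learn which blocks matter. For that aim an algorithm has to approach the minimizer, and not only the minimum value.

Tomioka, Suzuki and Sugiyama (2011) gave such a guarantee for the DAL algorithm of Tomioka and Sugiyama (2009). They showed that iteration $t$ multiplies the distance to the minimizers by at most $(1+2\sigma\eta_t)^{-1/2}$. Here $\eta_t$ is the proximity parameter, which they double at every step, and $\sigma$ is the constant in their growth assumption (A1). The bound is non-asymptotic, but it promises little during the first $\log_2(1/\sigma)$ iterations.

Three facts suggest that this delay is harmless. The first is that $\sigma$ is positive for every group lasso problem (Tseng, 2010; Drusvyatskiy and Lewis, 2018). The second is that only its logarithm matters. The third is that, for the ordinary lasso, this logarithm is polynomial in the size of the data, by the bound of Hoffman (1952).

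In this paper, we show that the delay can be exponential once groups of size two are allowed. Suppose that the data are bounded integers and that a minimizer has $k$ non-zero groups of size at most $d$. Up to polynomial factors, the worst-case value of $\log(1/\sigma)$ and the worst-case number of iterations needed to halve the distance are both as follows.

| Group size | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | – | polynomial (classical) |
| $d=2$ | $4^k$ | $4^k$ |
| $d\ge3$ | $(2d-1)^k$ | $(2d)^k$ |

The hard problems are explicit and small. One has 47 samples, 38 variables and integer data bounded by 14. After $2^{31}$ iterations on it, DAL has not halved its distance to the unique minimizer. The delay therefore belongs to the algorithm, and no sharper analysis can remove it. For $d\ge3$ we do not decide where the true base lies between $2d-1$ and $2d$.

Section 2 states the problem and recalls DAL. Section 3 builds group lasso problems from small units that raise a signal to a power, and Section 4 gives two such units. Section 5 contains the lower and upper bounds. Section 6 compares them with earlier work, and Section 7 concludes. The longer proofs are in the appendix.

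## 2 Group lasso problem and DAL algorithm

### 2.1 Objective

We minimize over $w\in\mathbb R^n$ the function

$$f(w)=f_\ell(Aw)+\lambda\sum_g\|w_g\|,$$

where $A\in\mathbb R^{m\times n}$, $\lambda>0$, and the groups $g$ partition $\{1,\dots,n\}$. Except in Section 5.3, the loss is $f_\ell(z)=\frac12\|z-y\|^2$. We write $f^*$ for the minimum, $W^*$ for the set of minimizers, and $\|w-W^*\|$ for the distance to that set. The *growth constant* is

$$\sigma^*=\inf\left\{\frac{f(w)-f^*}{\|w-W^*\|^2}\;:\;f(w)\le f(0),\ w\notin W^*\right\}.$$

Let $A_g$ consist of the columns in group $g$. A point $w^*$ is a minimizer if and only if the vectors $v_g=A_g^\top(y-Aw^*)$ satisfy $\|v_g\|\le\lambda$ and $\langle v_g,w_g^*\rangle=\lambda\|w_g^*\|$. In that case, expanding the square gives

$$f(w)-f^*=\tfrac12\|A(w-w^*)\|^2+\sum_g\bigl(\lambda\|w_g\|-\langle v_g,w_g\rangle\bigr),\tag{1}$$

and every term is non-negative. Let $\mathcal E=\{g:\|v_g\|=\lambda\}$, and let $J$ be the matrix with columns $A_gv_g$ for $g\in\mathcal E$. By (1),

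$$W^*=\{w:\ w_g=\theta_gv_g\ (g\in\mathcal E),\ \ w_g=0\ (g\notin\mathcal E),\ \ \theta\ge0,\ \ J\theta=Aw^*\}.\tag{2}$$

### 2.2 Dual augmented Lagrangian (DAL) algorithm

Let $f_\ell$ be strictly convex with a $(1/\gamma)$-Lipschitz gradient, and let $f_\ell^*$ be its convex conjugate. Let $\mathrm{prox}_\mu$ be the proximity operator of $\mu\sum_g\|w_g\|$. At step $t$, DAL finds an approximate minimizer $\alpha^t$ of

$$\varphi_t(\alpha)=f_\ell^*(-\alpha)+\frac1{2\eta_t}\bigl\|\mathrm{prox}_{\lambda\eta_t}(w^t+\eta_tA^\top\alpha)\bigr\|^2$$

and sets $w^{t+1}=\mathrm{prox}_{\lambda\eta_t}(w^t+\eta_tA^\top\alpha^t)$. The inner stopping criterion is

$$\|\nabla\varphi_t(\alpha^t)\|\le\sqrt{\gamma/\eta_t}\,\|w^{t+1}-w^t\|.$$

A *run* is any sequence generated in this way from $w^0=0$, with any positive numbers $\eta_t$. Exact inner minimization is included. We write $C_t=\sum_{s<t}\eta_s$. The *doubling schedule* is $\eta_t=2^t/\lambda$, the faster of the two schedules used by Tomioka et al.

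We need only one property of the algorithm.

**Lemma 1 (Tomioka et al., 2011, Lemma 4).** *For every run and every $w\in\mathbb R^n$,*

$$\eta_t\bigl(f(w^{t+1})-f(w)\bigr)\le\tfrac12\|w^t-w\|^2-\tfrac12\|w^{t+1}-w\|^2.$$

Taking $w=w^t$ shows that $f(w^t)$ never increases. Taking for $w$ the minimizer nearest to $w^t$ then gives their super-linear bound

$$(1+2\sigma^*\eta_t)\,\|w^{t+1}-W^*\|^2\le\|w^t-W^*\|^2.\tag{3}$$

The lemma also limits the speed of the algorithm. Summing it at an arbitrary point $\tilde w$, and using $f(w^{t+1})\ge f^*$, we obtain

$$\|w^t-\tilde w\|^2\le\|\tilde w\|^2+2C_t\bigl(f(\tilde w)-f^*\bigr).\tag{4}$$

Thus an almost optimal point of small norm keeps the iterates near itself for a long time.

## 3 Dynamic programming view

In this section, we construct problems with an almost optimal point far from the minimizer. The groups form a chain, and each passes a scalar signal to the next. Later groups also act back on earlier ones. Dynamic programming reduces this action to a single non-negative number $\kappa$. We take $\lambda=1$ in Sections 3 and 4.

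### 3.1 Gates

**Definition 2.** A *gate of size $d$ and order $p\ge2$* is a pair of functions $E,o$ of $(\xi,w)\in\mathbb R\times\mathbb R^d$. The function $E$ is half a sum of squares of affine functions with integer coefficients. The *output* $o$ is a linear form with integer coefficients. With $c(\xi,w)=E(\xi,w)-E(0,0)+\|w\|$, we require the following.

**(G1)** $c(\xi,w)\ge0$ for all $(\xi,w)$.

**(G2)** For all $\xi\in(0,\frac12]$ and $\kappa\ge0$, the function $w\mapsto c(\xi,w)+\frac\kappa2o(\xi,w)^2$ is strictly convex, and its minimizer satisfies

$$0<\|w\|\le\xi,\qquad 0<o(\xi,w)\le\xi^p.$$

### 3.2 Chains of gates

Fix a gate and integers $k,h\ge2$. The variables are groups $w_1,\dots,w_{k-1}\in\mathbb R^d$, a group $w_k\in\mathbb R^2$, and six groups of size one collected in $b\in\mathbb R^6$. Define

$$\xi_1=1/h,\qquad\xi_{i+1}=o(\xi_i,w_i)\quad(1\le i<k).$$

The objective is

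$$f=\sum_{i<k}\bigl(E(\xi_i,w_i)+\|w_i\|\bigr)+\psi(\xi_k,w_k,b),\tag{5}$$

where, for $w_k=(a,x)$,

$$\psi(\xi,w_k,b)=\tfrac12(a+\mathbf 1^\top b-7)^2+\tfrac12(x-\xi)^2+\|w_k\|+\|b\|_1 .$$

Each $\xi_i$ is affine in the variables, so (5) is a group lasso problem in which $A$ and $hy$ are integral. If $\xi_k$ were zero, $w_k$ and $b$ would be tied as explanations of the response 7. The signal breaks this tie by a very small amount.

**Lemma 3.** *Problem (5) has a unique minimizer $w^*$. It satisfies*

$$b^*=0,\qquad0<\|w_i^*\|\le2^{-i}\ \ (i<k),\qquad\|w_k^*\|\ge6 .$$

*Let $\tilde w$ be obtained from $w^*$ by setting $w_k=0$ and $b=\mathbf 1$. Then $f(\tilde w)\le f(0)$ and*

$$f(\tilde w)-f^*\le\tfrac12h^{-2p^{k-1}}.$$

**Proof.** With $s=a+\mathbf 1^\top b$ we have

$$\psi\ge\tfrac12(s-7)^2+|s|\ge\tfrac{13}2,\qquad\psi(\xi,0,\mathbf 1)=\tfrac{13}2+\tfrac12\xi^2.\tag{6}$$

Let $V_i(\xi)$ be the minimum of $\sum_{j=i}^{k-1}c(\xi_j,w_j)+\psi-\frac{13}2$ over $w_i,\dots,w_k,b$, when the recursion is started at $\xi_i=\xi$. The function $V_i$ is convex, being a partial minimum of a convex function. It is non-negative by (G1) and (6).

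The function $c(\xi,0)$ is a non-negative quadratic that vanishes at zero, so it is a multiple of $\xi^2$. Choosing $w_i=\dots=w_k=0$ and $b=\mathbf 1$ therefore bounds $V_i(\xi)$ by a multiple of $\xi^2$. Hence every subgradient of $V_i$ at any $\xi$, including $\xi=0$, has the form $\kappa\xi$ with $\kappa\ge0$.

Take any minimizer of (5), and suppose that $0<\xi_i\le\frac12$ for some $i<k$. The group $w_i$ minimizes the strictly convex function

$$c(\xi_i,\cdot)+V_{i+1}\bigl(o(\xi_i,\cdot)\bigr),$$

so it is determined by $\xi_i$. By the form of the subgradients, $w_i$ also satisfies the optimality condition of $c(\xi_i,\cdot)+\frac\kappa2o(\xi_i,\cdot)^2$ for some $\kappa\ge0$. Now (G2) gives $0<\|w_i\|\le\xi_i$ and $0<\xi_{i+1}\le\xi_i^p$. By induction,

$$0<\xi_i\le h^{-p^{i-1}}\le2^{-i}\qquad(1\le i\le k).$$

It remains to minimize $\psi(\xi_k,\cdot,\cdot)$. Put $\rho=\sqrt{49+\xi_k^2}>7$, and consider $b=0$ and $w_k=(1-1/\rho)(7,\xi_k)$. The residual at this point is the unit vector $(7,\xi_k)/\rho$. Its inner product with the column of each $b_j$ is $7/\rho<1$. The point is therefore optimal, and by (1) it is the only minimizer of $\psi$. We have $\|w_k\|=\rho-1\ge6$.

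Finally, (6) gives $f(\tilde w)-f^*\le\frac12\xi_k^2$. By (1), $f(0)-f^*=\frac12\|Aw^*\|^2\ge\frac12(7-7/\rho)^2\ge18$, so $f(\tilde w)\le f(0)$. ∎

## 4 Exemplary instances

### 4.1 Groups of any size

The first gate places a group exactly at its selection threshold. An input $\xi$ activates the group with a norm of order $\xi^2$. The input then travels along a path of $d-1$ coordinates, and each of them multiplies it by that norm.

**Lemma 4.** *Let $d\ge2$, write $w=(a,x_1,\dots,x_{d-1})$, and put $x_0=\xi$. Then*

$$E=\tfrac12(a-1)^2+\tfrac12\sum_{j=1}^{d-1}(x_j-x_{j-1})^2,\qquad o=x_{d-1}$$

*is a gate of order $2d-1$.*

**Proof.** The linear part of $E$ is $-a$, and $\|w\|\ge a$, which gives (G1). The quadratic part is positive definite in $w$.

The optimality condition in (G2) is

$$u+(a,\,Mx)=(1,\,\xi e_1),\qquad u\in\partial\|w\|.$$

Here $M$ is a positive definite tridiagonal matrix with off-diagonal entries $-1$, and $\kappa$ enters only its last diagonal entry. The right-hand side has norm greater than one, so $r:=\|w\|>0$. Writing $w=r(u_0,v)$, we find

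$$u_0=\frac1{1+r},\qquad v=\xi(I+rM)^{-1}e_1 .$$

Thus $1-(1+r)^{-2}=\|v\|^2\le\xi^2$. For $\xi\le\frac12$ this implies $r\le(1-\xi^2)^{-1/2}-1\le\xi^2$. The off-diagonal entries of $I+rM$ are $-r$, so Cramer's rule gives

$$o=rv_{d-1}=\frac{r^{d-1}\xi}{\det(I+rM)}\in(0,\xi^{2d-1}].\qquad∎$$

### 4.2 Groups of size two

For $d=2$, Lemma 4 gives order three. A cancellation raises the order to four. Theorem 7 will show that the resulting base cannot be improved.

**Lemma 5.** *Write $w=(a,x)$. Then*

$$E=\tfrac12(a+x+\xi-2)^2+\tfrac12(a+2x-3\xi+1)^2+\tfrac12(\xi+5)^2,\qquad o=\xi-a-x$$

*is a gate of order four.*

**Proof.** The linear part of $E$ is again $-a$, and the quadratic part is positive definite in $w$. This gives (G1) and strict convexity.

We have $\partial_aE=x-1-2o$ and $\partial_xE=-2a-5o$. For $w=ru$ with $r>0$ and $\|u\|=1$, the optimality condition in (G2) therefore reads

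$$u_1-1+ru_2=(2+\kappa)o,\qquad u_2-2ru_1=(5+\kappa)o,\qquad\xi=o+r(u_1+u_2).\tag{7}$$

By strict convexity, it suffices to exhibit one solution with the required bounds. For $\tau\in[0,1]$ put

$$u=\frac{(1-\tau^2,\,2\tau)}{1+\tau^2},\qquad r=\tau+\theta .$$

The first two equations of (7) become

$$\frac{2\tau\theta}{1+\tau^2}=(2+\kappa)o,\qquad\frac{2\bigl(\tau^3-\theta(1-\tau^2)\bigr)}{1+\tau^2}=(5+\kappa)o .$$

With $\rho=(2+\kappa)/(5+\kappa)\in(0,1)$, they are solved by

$$\theta=\frac{\rho\tau^3}{\tau+\rho(1-\tau^2)},\qquad o=\frac{2\tau\theta}{(2+\kappa)(1+\tau^2)}.$$

The denominator of $\theta$ is at least $\rho$. Hence $0<\theta\le\tau^3$ and $0<o\le\tau^4$ whenever $\tau>0$.

The third equation of (7) defines $\xi$ as a continuous function of $\tau$ that vanishes at $\tau=0$. Since $u_1+u_2\ge1$, it satisfies $\xi\ge r\ge\tau$. Every $\xi\in(0,1]$ is therefore attained at some $\tau\in(0,\xi]$. There $0<r\le\xi$ and $0<o\le\xi^4$. ∎

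## 5 Analysis

In this section, we first prove the lower bound (Section 5.1) and then an upper bound that nearly matches it (Section 5.2). Section 5.3 treats noisy responses and other losses. Section 5.4 returns to assumption (A1). From now on,

$$p=4\quad\text{if }d=2,\qquad p=2d-1\quad\text{if }d\ge3 .$$

### 5.1 Lower bound

**Theorem 6.** *For all integers $d,k,h\ge2$ there is a group lasso problem with the following properties.*

1. *The groups have size at most $d$, $m\le(d+1)k$, and $n\le dk+6$. The data are integers with $|A_{ij}|\le3$, $|y_i|\le7h$ and $\lambda=h$. For $d\ge3$, the entries of $A$ lie in $\{0,\pm1\}$.*
2. *The minimizer $w^*$ is unique and has exactly $k$ non-zero groups.*
3. *The growth constant satisfies $\sigma^*\le h^{-2p^{k-1}}$.*
4. *Every run of DAL satisfies*
$$\|w^t-w^*\|>\tfrac12\|w^0-w^*\|\qquad\text{whenever}\quad C_t\le h^{2p^{k-1}}.$$
*With the doubling schedule, this covers all $t\le2p^{k-1}\log_2h$.*

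**Proof.** Take problem (5), with the gate of Lemma 5 if $d=2$ and that of Lemma 4 otherwise. Replace $f(w)$ by $h^2f(w/h)$. This multiplies $y$ and $\lambda$ by $h$ and leaves $A$ unchanged. Claim 1 can be read off from the gates; for Lemma 5, note that $\xi_i=\xi_1-\sum_{j<i}\mathbf 1^\top w_j$.

The rescaling preserves $\sigma^*$, inequality (4) and ratios of distances, so we argue in the original scale. Claim 2 is part of Lemma 3. Claim 3 follows from the same lemma, because $\|\tilde w-w^*\|\ge6$.

For claim 4, we have $\sum_{i<k}\|w_i^*\|^2\le\frac13$, and so $\|\tilde w\|^2\le\frac13+6$. If $C_t\le h^{2p^{k-1}}$, then (4) gives

$$\|w^t-\tilde w\|^2\le\tfrac13+6+1<2.71^2 .$$

Since $\tilde w_k=0$, it follows that $\|w^t-w^*\|>\|w_k^*\|-2.71$. Since $\|w_k^*\|\ge6$, we also have

$$\tfrac12\|w^*\|\le\tfrac12\sqrt{\|w_k^*\|^2+\tfrac13}\le\tfrac12\|w_k^*\|+\tfrac1{72}<\|w_k^*\|-2.71 .$$

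Finally, the doubling schedule has $C_t<2^t$. ∎

Note that claim 4 applies to every schedule, including adaptive ones. Replacing the factor 2 by another constant changes the delay only by a constant factor. A schedule that halves the distance in polynomially many steps must use a proximity parameter with exponentially many digits.

### 5.2 Upper bound

The next theorem requires neither a unique minimizer nor strict complementarity. The inactive groups may have any size.

**Theorem 7.** *Let $A,y,\lambda$ have integer entries bounded by $H$ in absolute value, and put $L=\log_2(2mnH)$. Suppose that some minimizer has at most $k$ non-zero groups, each of size at most $d$, where $k,d\ge1$. Then, for an absolute constant $c$,*

$$\log_2(1/\sigma^*)\le c\,mkd\,(2d)^kL .$$

*For $d=1$ the right-hand side can be replaced by $c\,mkL$. Moreover, with the doubling schedule and $t_0=\max\{0,\lceil\log_2(\lambda/\sigma^*)\rceil\}$, every run satisfies*

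$$\|w^{t_0+j}-W^*\|\le2^{-j(j+1)/4}\,\|w^0-W^*\|\qquad(j\ge0).$$

**Proof.** See Appendix B.1. ∎

To compare the two theorems, consider all problems that satisfy the assumptions of Theorem 7 and have $m,n\le(d+1)k+6$. Let $T_d(k,H)$ be the largest number of iterations that a run with the doubling schedule needs to halve its distance to $W^*$ on such a problem.

**Corollary 8.** *For $d,k\ge2$ and $H\ge14$,*

$$2p^{k-1}\log_2\lfloor H/7\rfloor\;<\;T_d(k,H)\;\le\;c'(kd)^2(2d)^k\log_2(kdH),$$

*where $c'$ is an absolute constant. In particular, $T_2(k,H)$ equals $4^k\log H$ up to a factor polynomial in $k$.*

**Proof.** Use Theorem 6 with $h=\lfloor H/7\rfloor$, and Theorem 7 with $j=2$. ∎

### 5.3 Noisy responses and other losses

The gates of Section 4 rely on exact relations between $y$ and $\lambda$. Here we give a design that causes an exponential delay without such relations, at the price of a smaller base.

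Let $m\ge4$, let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, and put $e_0=0$. For $i=1,\dots,m$, group $i$ has the two columns $e_i$ and $e_i-e_{i-1}$. There are also 16 groups of size one, each with column $e_m$. The eigenvalues of $AA^\top$ lie in $[1,21]$.

Define $\beta\in\mathbb R^m$ by $\beta_0=0$ and

$$\beta_i^2+(\beta_i-\beta_{i-1})^2=1,\qquad\beta_{i-1}<\beta_i<1 .$$

**Theorem 9.** *Let $f_\ell$ be any loss as in Section 2.2. Suppose that $\nabla f_\ell(z)=-\lambda\beta$ at some point $z\ge0$ with $z_m>0$ and $\|(z_1,\dots,z_{m-1})\|\le z_m/8$. Then the minimizer $w^*$ for the above design is unique, and every run satisfies*

$$\|w^t-w^*\|>\tfrac12\|w^0-w^*\|\qquad\text{whenever}\quad\lambda C_t\le z_m2^{2^m-7}.$$

*If $z_m\ge1$ and the doubling schedule is used, this covers all $t\le2^m-7$.*

**Proof.** See Appendix B.2. ∎

For the squared loss, $z=y-\lambda\beta$. The theorem then covers all responses in a translate of a full-dimensional convex cone, which contains balls of every radius.

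For the logistic loss, take $\lambda=\frac12$ and give the last example weight 100:

$$f_\ell(z)=\sum_{i<m}\log(1+e^{-z_i})+100\log(1+e^{-z_m}).$$

Then $z_i=\log(2/\beta_i-1)$ for $i<m$, and $z_m\ge\log199>5.2$. Since $1-\beta_1<0.3$, inequality (8) in Appendix B.2 gives $\|(z_1,\dots,z_{m-1})\|<0.63$. The theorem therefore applies.

### 5.4 Consequences for assumption (A1)

In its quadratic form, assumption (A1) of Tomioka et al. asks for $f(w^t)-f^*\ge\sigma\|w^t-W^*\|^2$ only at the iterates. One might hope that this allows a constant much larger than $\sigma^*$. In the problems of Theorem 6 it does not. Indeed, (3) then holds with $\sigma$ in place of $\sigma^*$, and summing it gives $\sigma\le2/C_t$ as long as the distance has not been halved. The doubling schedule has $C_{t+1}\le3C_t$ for $t\ge1$, so $\sigma\le6h^{-2p^{k-1}}$ along every run with that schedule.

The function values still converge quickly in these problems, by Theorem 2 of Tomioka et al. What fails is the step from function values to coefficients. The point $\tilde w$ of Lemma 3, paired with the optimal dual vector, has duality gap at most $\frac12h^{-2p^{k-1}}$. Yet it omits the dominant group and gives weight one to six variables that the minimizer does not use. A duality gap must therefore be doubly exponentially small before it certifies even the large coefficients.

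Our lower bounds use only the inequality of Lemma 1. The iterative shrinkage/thresholding method satisfies the same inequality for the squared loss with step size $1/\|A\|^2$ (Beck and Teboulle, 2009, Lemma 2.3). It converges linearly on every group lasso problem, but on those of Theorem 6 it needs more than $h^{2p^{k-1}}$ steps to halve the distance.

## 6 Previous studies

Earlier work falls into two categories. The first establishes error bounds and derives rates from them. The second concerns how small the numbers defined by polynomial systems can be.

### 6.1 Error bounds and convergence rates

The super-linear convergence of augmented Lagrangian methods goes back to Rockafellar (1976). Tseng (2010) proved an error bound for the group lasso with an arbitrary design. Zhang, Jiang and Luo (2013) extended it to the sparse group lasso, Zhou and So (2017) gave a unified proof, and Li and Li (2026) obtained primal-dual versions. Drusvyatskiy and Lewis (2018) showed that such bounds are equivalent to quadratic growth. Zhang, Zhang, Sun and Toh (2020) used error bounds to analyze a semismooth Newton augmented Lagrangian method.

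These results assert that a constant exists, without estimating it from the size of the data. For the lasso, Bolte et al. (2017) express the constant through Hoffman's bound. The case $d=1$ of Theorem 7 is of that classical kind, and Lemma 11 below follows the same pattern. We know of no earlier worst-case estimate for larger groups.

The exponential lower bounds of Gärtner, Jaggi and Maria (2012) and of Mairal and Yu (2012) count the pieces of a regularization path. Ours concern a single value of $\lambda$.

### 6.2 Small numbers and separation bounds

Repeated squaring is a familiar source of doubly exponential behaviour in convex optimization. It appears in Khachiyan's semidefinite programs (see Porkolab and Khachiyan, 1997) and in the examples of Sturm (2000). Etessami and Yannakakis (2010) use it to separate almost-solutions from points near a solution. We borrow the idea of a chain from this tradition. Our chains are unconstrained, have bounded solutions, and keep the growth exponent equal to two. In addition, a single group supplies the power $p$.

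In the other direction, Jeronimo, Perrucci and Tsigaridas (2013) bound non-zero minima of polynomials from below. For quadratic systems in $kd$ variables, their bound has an exponent of at least $4^{kd}$. Methods for few quadratic constraints (Grigoriev and Pasechnik, 2005) give exponents of the form $(kd)^{O(k)}$. Lemma 10 lowers the exponent to $(2d)^k$, up to a polynomial factor, for the group lasso.

The product $\prod_g2|g|$ in that lemma also counts the solutions of the multivariate eigenvalue problem (Chu and Watterson, 1993). Our proof is an elementary version of the argument behind Perron's theorem on algebraic dependence. D'Andrea, Krick and Sombra (2013) give general arithmetic forms of that theorem.

## 7 Conclusion

We have shown that the super-linear convergence of DAL can be preceded by an exponentially long phase in which the distance to the minimizer is not halved. For groups of size two, the worst-case length of this phase is $4^k$ up to polynomial factors. For larger groups it lies between $(2d-1)^k$ and $(2d)^k$. On the hard problems with groups of size two, the delay $\log(1/\sigma)$ implicit in the analysis of Tomioka et al. is attained up to a polynomial factor.

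Two questions remain open. One is the exact base for $d\ge3$. The other is whether a random perturbation of the design removes the delay. Theorem 9 shows that a small perturbation of the response does not.

## Appendix A. Preliminaries on separation

We work under the assumptions of Theorem 7. Starting from the minimizer given there, pass to a minimizer $w^*$ whose set $S$ of non-zero groups is contained in the original one and is minimal under inclusion.

The vectors $A_gv_g$, $g\in S$, are then linearly independent. Otherwise we could move $\theta$ in (2) along a dependence until one more entry vanished. If $S$ is empty, then $\sigma^*=+\infty$ and the run stays in $W^*$, so we assume that $S$ is non-empty. Put

$$N=\sum_{g\in S}|g|\le kd,\qquad\Pi=\prod_{g\in S}2|g|\le(2d)^k,\qquad B=(2mnH)^3=2^{3L}.$$

The *length* of a polynomial is the sum of the absolute values of its coefficients.

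We use Siegel's lemma in the following form (see Hindry and Silverman, 2000, Section D.4). Consider $K$ homogeneous linear equations in $K'\ge2K$ unknowns, with integer coefficients bounded by $X\ge1$. They have a non-zero integer solution with entries bounded by $K'X$.

**Lemma 10.** *Let $e\ge1$ be an integer, and let $Q$ be an integer polynomial in $w_S$ of degree at most $e$ and length at most $B^e$. Then either $Q(w_S^*)=0$ or*

$$|Q(w_S^*)|\ge2^{-20e(N+1)\Pi L}.$$

**Proof.** We find an integer relation between $Q$ and the gradient of $f$, and then let the gradient tend to zero.

*Step 1: polar variables.* For $g\in S$ substitute $w_g=r_gu_g$, with a scalar variable $r_g$ and a vector variable $u_g$. Define

$$F=A_S^\top(A_Sw_S-y)+\lambda u .$$

This is a vector of $N$ integer polynomials in $(r,u)$, each of length at most $B$.

Give the monomial $\prod_gr_g^{j_g}u_g^{a_g}$ the *weight* $\sum_g\max(j_g,|a_g|)$, where $|a_g|$ is the sum of the multi-index $a_g$. Weight is subadditive under products. The monomials of $F$ have weight at most one, and those of $Q$ have weight at most $e$.

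Call a monomial *reduced* if the last coordinate of each $u_g$ has exponent 0 or 1. Where $\|u_g\|=1$, the square of that coordinate equals one minus the sum of the other squares. This substitution does not increase weight. It turns a polynomial of weight at most $D$ into a combination of reduced monomials, and it multiplies the length by at most $N^D$.

*Step 2: counting reduced monomials.* Consider a group of size $s$, and delete the last coordinate of $u_g$ from the monomial. This does not increase the weight, and the deleted exponent has two possible values. The number of pairs $(j,a)\in\mathbb N\times\mathbb N^{s-1}$ with $\max(j,|a|)=i$ is

$$\binom{i+s-1}{s-1}+i\binom{i+s-2}{s-2}\le s\binom{i+s-1}{s-1}.$$

The two terms count the cases $j=i$ and $j<i$, and the second is absent when $s=1$. The binomial coefficient on the right counts ordinary monomials of degree $i$ in $s$ variables. Multiplying over the groups and summing, we find that the number of reduced monomials of weight at most $D$ is at most

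$$K=\Pi\binom{D+N}{N}.$$

*Step 3: an integer relation.* Let $D=2e(N+1)\Pi$, and consider the products $Q^iF^a$ with $ei+|a|\le D$. The number of index pairs $(i,a)$ is

$$K'=\sum_{0\le i\le D/e}\binom{D-ei+N}{N}\ge\frac1e\sum_{j=0}^D\binom{j+N}{N}=\frac{D+N+1}{e(N+1)}\binom{D+N}{N}\ge2K .$$

Also $K'\le(N+2)^D$. Each product has weight at most $D$, and after reduction its coefficients are bounded by $(BN)^D$.

By Siegel's lemma, there is a non-zero integer polynomial $P(q,z)$, with $z\in\mathbb R^N$, such that

$$P(Q,F)=0\qquad\text{whenever }\|u_g\|=1\text{ for all }g\in S .$$

Its coefficients are bounded by $((N+2)BN)^D\le B^{3D}$.

*Step 4: passing to the minimizer.* Near $w_S^*$, set $r_g=\|w_g\|$ and $u_g=w_g/r_g$. Then $F$ is the gradient of $f$ restricted to the groups in $S$, and it vanishes at $w_S^*$. Its Jacobian there is

$$A_S^\top A_S+\lambda\,\mathrm{diag}\bigl((I-u_gu_g^\top)/r_g\bigr)_{g\in S}.$$

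Both terms are positive semidefinite. A null vector must therefore have the form $(\zeta_gu_g)_g$ with $\sum_g\zeta_gA_gu_g=0$. Since $v_g=\lambda u_g$, linear independence forces $\zeta=0$. So $F$ has a continuous local inverse $z\mapsto w(z)$, and

$$P\bigl(Q(w(z)),z\bigr)=0\qquad\text{for all small }z .$$

Write $P=\sum_aP_a(q)z^a$, and let $\nu$ be the least $|a|$ with $P_a\ne0$. Replace $z$ by $\varepsilon z$, divide by $\varepsilon^\nu$, and let $\varepsilon\to0$. We obtain

$$\sum_{|a|=\nu}P_a\bigl(Q(w_S^*)\bigr)z^a=0\qquad\text{for all }z .$$

Hence $Q(w_S^*)$ is a root of a non-zero integer polynomial with coefficients bounded by $B^{3D}$. By Cauchy's bound, a non-zero root has modulus at least $(1+B^{3D})^{-1}\ge2^{-10DL}$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 7

We first reduce the growth constant to finitely many numbers. All implied constants are absolute.

**Lemma 11.** *Let $\delta\in(0,1]$ be a lower bound for the non-zero values of $\lambda^2-\|v_g\|^2$ and for the moduli of the non-zero minors of $J$. Then $\sigma^*\ge\delta^32^{-O(mL)}$.*

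**Proof.** Let $f(w)\le f(0)$. Put $\Delta=f(w)-f^*$ and $\Delta_g=\lambda\|w_g\|-\langle v_g,w_g\rangle$. For $g\in\mathcal E$, set $\theta_g=\|w_g\|/\lambda$ and $\hat w_g=\theta_gv_g$. For the other groups, set $\hat w_g=0$.

If $g\in\mathcal E$, then $\|w_g-\hat w_g\|^2=2\|w_g\|\Delta_g/\lambda$. If $g\notin\mathcal E$, then $\lambda-\|v_g\|\ge\delta/(2\lambda)$, and so $\|w_g\|^2\le2\lambda\|w_g\|\Delta_g/\delta$. We have $\lambda\ge1$ and $2\lambda\|w_g\|\le2f(0)=\|y\|^2$. Therefore (1) gives

$$\|w-\hat w\|^2\le\|y\|^2\Delta/\delta,\qquad\|A(w-w^*)\|^2\le2\Delta .$$

Consequently $\rho:=Aw^*-J\theta=A(w^*-\hat w)$ satisfies $\|\rho\|\le2^{O(L)}\sqrt{\Delta/\delta}$.

Let $\theta^*\ge0$ represent $w^*$ in (2), and fix a closed orthant that contains $\theta^*-\theta$. The solutions of $J\zeta=\rho$ in this orthant form a pointed polyhedron. Hence $\theta^*-\theta=\zeta+\zeta'$, where $\zeta$ is a convex combination of its vertices and $\zeta'$ lies in the same orthant. Each entry of $\theta+\zeta$ lies between the corresponding entries of $\theta$ and $\theta^*$. So $\theta+\zeta\ge0$, and by (2) it represents a minimizer.

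Every vertex is supported on at most $m$ linearly independent columns of $J$. Since $\|y-Aw^*\|\le\|y\|$, the entries of $J$ are at most $2^{O(L)}$ in modulus, and its minors are at most $2^{O(mL)}$. Cramer's rule gives $\|\zeta\|\le2^{O(mL)}\|\rho\|/\delta$. Thus

$$\|w-W^*\|\le\|w-\hat w\|+\lambda\|\zeta\|\le2^{O(mL)}\delta^{-3/2}\sqrt\Delta .\qquad∎$$

We now prove the theorem. Regard $v_g=A_g^\top(y-A_Sw_S)$ as an affine function of $w_S$. Its entries have length at most $2mnH^2$, and those of $J$ have length at most $2mn^2H^3$. The numbers in Lemma 11 are therefore values at $w_S^*$ of integer polynomials of degree at most $e=\max(m,2)$ and length at most $B^e$. By Lemma 10 we may take

$$\log_2(1/\delta)=O\bigl(mkd(2d)^kL\bigr),$$

and Lemma 11 gives the first claim.

If $d=1$, then $A_S$ has independent columns and

$$A_S^\top A_Sw_S^*=A_S^\top y-\lambda\,\mathrm{sign}(w_S^*).$$

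So $w_S^*$ is rational, with common denominator $\det(A_S^\top A_S)\le(mH^2)^k$. We may then take $\delta=(mH^2)^{-ek}$, which gives the second claim.

Finally, $1+2\sigma^*\eta_{t_0+i}\ge2^{i+1}$ for all $i\ge0$. Multiplying the inequalities (3) gives the last claim. ∎

### B.2 Proof of Theorem 9

Put $\epsilon_i=1-\beta_i$ and $s_i=\beta_i-\beta_{i-1}$. Both are positive, and $\epsilon_i+s_i=\epsilon_{i-1}$. The definition of $\beta_i$ gives

$$2\epsilon_i=\epsilon_i^2+s_i^2\le\epsilon_{i-1}^2,\qquad\text{and hence}\qquad\epsilon_i\le2^{1-2^i}.\tag{8}$$

In particular, $s_i\le\frac12$ for $i\ge2$, and $s_m\le2^{-7}$. The vector $u_i=A_i^\top\beta=(\beta_i,s_i)$ has norm one, so $\beta_i+s_i\ge1$.

For $z\ge0$, define $r(z)\ge0$ by the backward recursion

$$(\beta_m+s_m)r_m=z_m,\qquad(\beta_i+s_i)r_i=z_i+s_{i+1}r_{i+1}\quad(i<m).\tag{9}$$

Let $w(z)$ have groups $r_iu_i$, and let its 16 single coefficients be zero. Equation (9) says exactly that $Aw(z)=z$.

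For every $w$ we have $\sum_g\|w_g\|\ge\langle\beta,Aw\rangle$. Since $0<\beta_m<1$, equality holds if and only if the single coefficients vanish and each $w_i$ is a non-negative multiple of $u_i$. Moreover, the point $z$ of the theorem is the unique minimizer of $f_\ell(\cdot)+\lambda\langle\beta,\cdot\rangle$. It follows that $w^*=w(z)$ is the unique minimizer of $f$.

Write $R=z_m$ and $z'=(z_1,\dots,z_{m-1},0)$. Let $\tilde w$ be $w(z')$ with each single coefficient changed to $R/16$. Then $A\tilde w=z$, group $m$ of $\tilde w$ is zero, and

$$f(\tilde w)-f^*=\lambda\bigl(\langle\beta,z'\rangle+R-\langle\beta,z\rangle\bigr)=\lambda R\epsilon_m .$$

By (9), $\|r(z')\|\le\|z'\|+\frac12\|r(z')\|$. Hence $\|r(z')\|\le R/4$ and $\|\tilde w\|^2\le R^2/8$. In the same way, $r=r(z)$ satisfies

$$0.99R\le r_m\le R,\qquad\|(r_1,\dots,r_{m-1})\|\le2(\|z'\|+s_mR)<0.27R .$$

Thus $\|w^*\|<1.04R$.

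If $\lambda C_t\le R\,2^{2^m-7}$, then (4) and (8) give

$$\|w^t-\tilde w\|^2\le R^2/8+R^2/32<(0.4R)^2 .$$

Comparing group $m$ of $w^t$ with that of $w^*$, we conclude that $\|w^t-w^*\|>0.59R>\frac12\|w^*\|$. The doubling schedule has $\lambda C_t<2^t$, which gives the last statement. ∎
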